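# Greedy Content Promotion with Network Diffusion: A Tight Ratio of One Half

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** Lin et al. (2024) select $K$ content pieces and divide an impression budget among them. Under their global diffusion model, greedy selection earns at least $1-1/e$ of the optimal adoptions. We determine what remains of this guarantee when content spreads over a social network. **Methodology:** We keep their promotion mechanism. Impressions go to random non-adopters, follow a schedule fixed in advance, and convert with a probability that depends only on the content piece. The budget holds in expectation, and diffusion follows any live-arc model, such as the independent cascade. The greedy algorithm solves every promotion subproblem exactly. **Results:** Its worst-case ratio is exactly $1/2$. Concavity and submodularity both fail, but optimal adoptions per unit of budget never increase with the budget, which yields the guarantee. The matching instances use a single undirected graph with deterministic transmission. They also defeat partial enumeration and subsequent local search of any fixed depth. For adoptions caused by promotion, greedy selection has no constant guarantee. Given exact evaluations of expected adoption, a different algorithm attains $1-\varepsilon$ on every network. **Managerial Implications:** Withholding impressions from existing adopters can create increasing returns on a network. A promotion plan can then resist every small revision while earning only half of the attainable adoptions.

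## 1. Introduction

A content platform decides which pieces to feature and how many impressions each receives. Lin et al. (2024) combine these decisions in the candidate generation and promotion optimization (CGPO) problem. Their analysis has three steps: (i) promotion optimization (PO) for a fixed candidate set is equivalent to a convex program; (ii) its optimal value is therefore submodular in that set; and (iii) greedy selection is therefore a $(1-1/e)$-approximation.

These steps use the promotion Bass diffusion model (P-BDM), in which every user responds to the adoption level of the whole market. Lin et al. discuss network models as a finer description of sharing and set them aside for tractability.

Networks interact with one particular rule of their model: *a piece is never promoted to someone who has already adopted it*. Under global diffusion all non-adopters are alike, so this rule only caps the number of impressions. On a network, it also determines who receives later impressions. Two examples describe the consequences.

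**Example 1 (An audience that will adopt anyway).** Several large communities will hear about a video at the end of the planning interval. A small community will hear about it only through promotion. Early impressions mostly reach the large communities and add little to final adoption. They do, however, remove those communities from the audience. Later impressions then reach the small community and are far more productive.

**Example 2 (A locked budget).** Suppose that this video holds the entire budget. Funding one more candidate takes away the video's last and most productive impressions, so the platform declines. Moving the whole budget to many other candidates would be very profitable, because most of the video's audience adopts without promotion.

These examples raise the following question:

> *How much of the greedy guarantee for the CGPO problem survives on an arbitrary social network?*

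### 1.1. Contribution and Organization

Our results concern untargeted, preplanned promotion with a budget on expected impressions. Section 3 defines the model.

- **An inequality that holds on every network.** Every schedule can be thinned to use at most a fraction $\lambda$ of its impressions while retaining at least a fraction $\lambda$ of its adoptions. The thinning rule needs only the aggregate adoption curve (Theorem 1).
- **The exact greedy ratio.** With exact solutions of the PO subproblems, greedy selection earns at least half of the optimal adoptions (Theorem 2). No larger constant holds, even when all pieces spread over one undirected graph (Theorem 3). Hence steps (i)–(iii) all fail on networks.
- **The loss in promotion lift.** The lift is the number of adoptions caused by promotion. Suppose that every piece, left unpromoted, misses at least a fraction $\beta$ of the market in expectation. Then greedy selection earns at least $\beta/(1+\beta)$ of the optimal lift. This is tight to first order as $\beta\to0$ (Theorems 2 and 3).
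- **Algorithms that pass the barrier.** Given exact evaluations of expected adoption, front-loaded schedules recover $1-1/e-\varepsilon$ on every network. A larger family of schedules gives $1-\varepsilon$ (Theorems 4 and 5).

Section 2 reviews related work, and Section 3 presents the model. Section 4 proves the guarantee, and Section 5 gives the matching construction. Section 6 goes beyond greedy selection, and Section 7 concludes. Appendix A contains all proofs.

## 2. Literature Review

The closest work is Lin et al. (2024). They show that the CGPO objective is monotone and submodular under the P-BDM. For a monotone submodular function that vanishes on the empty set, greedy selection under a cardinality constraint earns at least $1-1/e$ of the optimum (Nemhauser et al. 1978). Their guarantee therefore covers both total adoptions and lift. Bai and Cardonha (2023) prove submodularity and give a fully polynomial approximation scheme for cardinality-constrained allocation with concave piecewise-linear rewards. Both papers rely on concavity, which fails here.

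Kempe et al. (2003) give live-arc descriptions of the independent cascade and linear threshold models and prove that influence is submodular in the seed set. Du et al. (2017) study several products with knapsack constraints. In these problems, an action has a fixed cost. In ours, the cost of promoting at a given rate depends on all earlier promotion. Our Lemma 1 is a time-indexed form of the reverse-reachability representation used by Borgs et al. (2014).

Fibich and Golan (2025) study time-varying, untargeted promotion of one product in the Bass model on networks. Jankowski et al. (2018) show that sequential seeding benefits from skipping users whom diffusion has already reached. Chen and Peng (2019) bound the value of adaptive seeding on special graph classes and give an example with gap $e/(e-1)$. These papers do not study candidate selection under a shared impression budget.

Two further ideas are borrowed. The pairing of optimal elements with greedy steps in Theorem 2 follows the classical matroid analysis of Fisher et al. (1978), with thinning in place of submodularity. The last step in the proof of Theorem 4 is a truncated version of a reliability bound: a distribution with decreasing hazard rate exceeds its mean with probability at most $1/e$ (Barlow and Marshall 1964).

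## 3. Network Promotion Model

### 3.1. Adoption Dynamics

There are $m$ users, a finite content corpus $\mathcal V$, and $L$ periods. Each piece $v$ has a promotion coefficient $p_v\in(0,1)$, a set of initial adopters, and random sets of *live arcs* $E_{v,1},\ldots,E_{v,L}$ between users. The arc sets may have any joint distribution and are independent of the promotion draws. Pieces interact only through the budget and the cardinality constraint. We omit $v$ when discussing one piece.

A *schedule* is a vector $\boldsymbol y\in[0,1]^L$. Period $t$ has two steps.

1. **Diffusion.** A non-adopter $i$ adopts if $(k,i)\in E_t$ for some user $k$ who had adopted by the end of period $t-1$.
2. **Promotion.** Independently, each remaining non-adopter receives an impression with probability $y_t$. Each impression produces an adoption with probability $p$.

Taking $E_1=\cdots=E_L$ covers the live-arc forms of the independent cascade and linear threshold models. Time-dependent arcs allow sharing to decay over time.

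For the connection with the P-BDM, suppose that in each period every user consults one uniformly random user with probability $q$. Given $A_{t-1}$ adopters, the expected number of new adopters is
$$p\,mx_t+q\frac{A_{t-1}}m(m-A_{t-1}),$$
where $mx_t$ is the conditional expected number of impressions. This is the P-BDM recursion. Our timing also withholds impressions from users who adopt by diffusion in the current period.

Let $H_t(\boldsymbol y)$ and $S_t(\boldsymbol y)$ be the expected fractions of non-adopters just before and just after promotion in period $t$. Expected adoptions and impressions are
$$A(\boldsymbol y)=m\bigl(1-S_L(\boldsymbol y)\bigr),\qquad I(\boldsymbol y)=m\sum_{t=1}^L y_tH_t(\boldsymbol y).$$
Define the *hazards* $z_t=-\ln(1-py_t)$ and their cumulative sums $Z_t=z_1+\cdots+z_t$, with $Z_0=0$.

**Lemma 1 (Representation).** *There are random variables $\xi_t\in\{0,1\}$ and random integers $N_{1,t}\ge\cdots\ge N_{t,t}=1$, not depending on the schedule, such that*
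$$H_t=\mathbb E\Big[\xi_t\exp\Big(-\sum_{s<t}N_{s,t}z_s\Big)\Big],\qquad S_t=e^{-z_t}H_t,\qquad H_{t+1}\le S_t. \tag{1}$$
*Moreover, $S_t$ is nonincreasing in each of $Z_1,\ldots,Z_t$.*

### 3.2. The CGPO Problem on a Network

For a budget $c\ge0$, define the adoption curve and the lift curve by
$$R_v(c)=\max\{A_v(\boldsymbol y):I_v(\boldsymbol y)\le c\},\qquad g_v(c)=R_v(c)-R_v(0).$$
Given a total budget $C>0$, a candidate set $U$ has lift and total adoptions
$$G(U)=\max\Big\{\sum_{v\in U}g_v(c_v):c_v\ge0,\ \sum_{v\in U}c_v\le C\Big\},\qquad F(U)=G(U)+\sum_{v\in\mathcal V}R_v(0).$$
These maxima are attained because the feasible schedules form compact sets.

The CGPO problem maximizes $F(U)$ subject to $|U|\le K$, where $K\le|\mathcal V|$. Write $F^*$ and $G^*$ for the optimal total adoptions and lift. Let
$$\beta_v=1-R_v(0)/m,\qquad \beta=\min_{v\in\mathcal V}\beta_v.$$
Thus $\beta_v$ is the expected share of users that piece $v$ misses without promotion.

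The *greedy algorithm* starts from $U_0=\emptyset$. In step $k=1,\ldots,K$, it adds a piece that maximizes $F$, producing $U_k$. This is the selection rule of Lin et al.; their accelerated version changes only how the PO subproblems are solved. We give the algorithm exact values of $F$, so any loss comes from the selection rule.

## 4. A Guarantee on Every Network

### 4.1. Promotion Optimization Given the Content Piece

To admit a new candidate, the platform must take impressions from existing ones. Multiplying their promotion rates by $\lambda$ need not multiply their cost by $\lambda$, because slower adoption leaves a larger audience to promote to. The next rule corrects for this effect.

**Theorem 1 (Thinning).** *For any piece $v$, schedule $\boldsymbol y$, and $\lambda\in(0,1)$, let*
$$y'_t=\frac{\lambda H_t(\boldsymbol y)}{1-\lambda+\lambda H_t(\boldsymbol y)}\,y_t. \tag{2}$$
*Then $I(\boldsymbol y')\le\lambda I(\boldsymbol y)$, $A(\boldsymbol y')\ge\lambda A(\boldsymbol y)$, and*
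$$A(\boldsymbol y')-A(\boldsymbol 0)\ge\frac{\lambda\beta_v}{1-\lambda+\lambda\beta_v}\bigl(A(\boldsymbol y)-A(\boldsymbol 0)\bigr).$$
*Consequently, for all $c\ge0$ and $\lambda\in[0,1]$,*
$$R_v(\lambda c)\ge\lambda R_v(c),\qquad \beta_v\bigl(g_v(c)-g_v(\lambda c)\bigr)\le(1-\lambda)g_v(c). \tag{3}$$

Without diffusion or initial adopters, rule (2) scales impressions and adoptions by exactly $\lambda$. The proof uses Hölder's inequality to show that no network does worse. In particular, $R_v(c)/c$ is nonincreasing, although Section 5 shows that $R_v$ need not be concave.

### 4.2. Candidate Generation

Theorem 1 bounds the loss from releasing any part of the budget. This suffices to analyze greedy selection without submodularity.

**Theorem 2 (Greedy Guarantee).** *For every instance of the model in Section 3,*
$$F(U_K)\ge\frac12F^*\qquad\text{and}\qquad G(U_K)\ge\frac{\beta}{1+\beta}\,G^*.$$

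## 5. The Matching Construction

Throughout this section, the network is an undirected graph whose edges are live in both directions in every period. This is the independent cascade model with all transmission probabilities equal to one.

### 5.1. A Piece That Locks the Budget

By (3), withdrawing $x$ impressions from a piece with budget $c$ loses at most $xR_v(c)/c$ adoptions. We construct a piece that nearly attains this bound for small $x$, although nearly all of its adoptions require no promotion.

**Lemma 2 (Budget Lock).** *For every $\varepsilon\in(0,1/10)$, there are an undirected graph with $m_0$ users, a horizon $L\ge2$, a content piece, and positive numbers $M,C_0,\Delta,\sigma,\delta$ such that*
$$R(0)=m_0-M,\qquad g(C_0)=\Delta\le M\le\varepsilon m_0,\qquad \sigma C_0\ge(1-\varepsilon)m_0,$$
*and*
$$g(C_0-x)\le\Delta-\min\{\delta,\sigma x\}\qquad\text{for all }x\in[0,C_0]. \tag{4}$$

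The graph implements Example 1. It contains one clique that needs promotion and many slightly larger cliques. A path joins each larger clique to an initial adopter, so that clique adopts by period $L$ in any case.

Promotion removes the larger cliques from the audience slightly faster than it removes the small one. Near the end of the full schedule, almost all expected impressions therefore go to the only clique where they matter.

A concave lift curve would lose at most $x\Delta/C_0\le\varepsilon m_0x/C_0$ from withdrawing $x$ impressions. For small $x$, inequality (4) gives a loss of at least $(1-\varepsilon)m_0x/C_0$. Thus $R$ is not concave. It follows that the network PO problem has no equivalent convex program in which the budget enters only as the right-hand side of a constraint.

**Remark 1.** The failure of concavity requires the rule that adopters receive no impressions. If a schedule instead costs $m\sum_t y_t$, then the adoption curve is concave on every network. See Section A.4.

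### 5.2. Tightness of the Greedy Guarantee

**Theorem 3 (Tightness).** *For every $\varepsilon>0$ and integer $\ell\ge1$, there is an instance on one undirected graph, with pieces differing only in promotion coefficients and initial adopters, for which the following hold under every tie-breaking rule.*

*(i) We have $0<\beta\le\varepsilon$, $G^*>0$, and*
$$F(U_K)\le\Big(\frac12+\varepsilon\Big)F^*,\qquad G(U_K)\le(1+\varepsilon)\beta\,G^*.$$

*(ii) The same bounds hold for the greedy completion of every starting set of at most $\ell$ pieces.*

*(iii) No feasible set $U$ with $|U\setminus U_K|\le\ell$ has $F(U)>F(U_K)$.*

The instance has three kinds of content. The *anchor* is the piece from Lemma 2 and has the largest individual lift. Many *productive* pieces could together earn nearly $m_0$ additional adoptions per copy of the lock graph, but a few of them cannot overcome (4). *Fillers* add very few adoptions at almost no cost. The greedy algorithm selects the anchor and then only fillers.

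Theorems 2 and 3 show that the worst-case ratio for total adoptions is exactly $1/2$. For lift, the ratio falls from at least $1-1/e$ under the P-BDM to zero on networks. The parameters $K$, $L$, and $m$ in Theorem 3 grow rapidly as $\varepsilon\to0$. We do not claim tightness for fixed $K$ or $L$.

## 6. Beyond Greedy Selection

The barrier in Theorem 3 can be passed by changing the algorithm. Call a schedule *front-loaded* if it has the form $(1,\ldots,1,y,0,\ldots,0)$. Let $f_v(c)$ be the expected adoptions under the front-loaded schedule with total hazard $p_vc/m$. If that hazard is unattainable, use the all-ones schedule.

**Theorem 4 (Front-Loading).** *The schedule defining $f_v(c)$ uses at most $c$ expected impressions. The function $f_v$ is concave, and*
$$m\bigl(1-e^{-R_v(c)/m}\bigr)\le f_v(c)\le R_v(c).$$
*In particular, $f_v(c)\ge(1-1/e)R_v(c)$. No larger constant holds on all networks, even for the best feasible front-loaded schedule.*

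Thus timing has little effect on the total adoptions of a piece that can reach only a small part of the market.

An *evaluation* returns $H_1(\boldsymbol y),\ldots,H_L(\boldsymbol y)$ for one piece and one schedule. With deterministic arcs, it can be computed from (1) by graph search. With random arcs, we assume that it is available.

**Theorem 5 (Approximation).** *Assume exact evaluations and real arithmetic, and let $\varepsilon\in(0,1)$.*

*(i) With $O(|\mathcal V|K/\varepsilon)$ evaluations, one can find a feasible plan with at least $(1-\varepsilon)(1-1/e)F^*$ adoptions. If $R_v(C)\le\rho m$ for every $v$, the factor $1-1/e$ can be replaced by $(1-e^{-\rho})/\rho$.*

*(ii) With $|\mathcal V|K(L+1)^{O(1/\varepsilon^2)}$ evaluations, one can find a feasible plan with at least $(1-\varepsilon)F^*$ adoptions.*

*For fixed $\varepsilon$, both algorithms use polynomially many other operations.*

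## 7. Conclusion

We have determined how far the greedy guarantee of Lin et al. (2024) extends to live-arc networks under untargeted, preplanned promotion. The worst-case ratio is exactly $1/2$ for total adoptions, and there is no constant ratio for lift. Diminishing marginal returns fail, while diminishing average returns survive on every network. The latter property also supports an approximation scheme.

Several questions remain. Our instances are large and use initial adopters, so the exact ratios for small $K$ and for entirely new content are not settled here. The thinning proof uses a promotion coefficient common to all users. We have not treated user-specific coefficients, feedback policies, or sampling error in the evaluations.

## Appendix A: Proofs and Supplements

### A.1. Proofs in Section 3

**Proof of Lemma 1:** Give every user–period pair $(k,s)$ an independent coin with success probability $py_s$. A success makes $k$ adopt in the promotion step of period $s$, and has no effect if $k$ has already adopted. This reproduces the adoption process.

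Choose a uniformly random user $i$. Let $B_{s,t}$ contain $i$ and all users with a path to $i$ whose successive arcs are live in strictly increasing periods from $\{s+1,\ldots,t\}$. Put $N_{s,t}=|B_{s,t}|$. Let $\xi_t$ indicate that $B_{0,t}$ contains no initial adopter. The sets $B_{s,t}$ shrink as $s$ grows, and $B_{t,t}=\{i\}$.

User $i$ is a non-adopter before promotion in period $t$ exactly when $\xi_t=1$ and all coins $(k,s)$ with $1\le s<t$ and $k\in B_{s,t}$ fail. This gives the formula for $H_t$. One further coin gives $S_t$, and $H_{t+1}\le S_t$ because adoption is permanent.

Finally, with $N_{t+1,t}=0$,
$$\sum_{s\le t}N_{s,t}z_s=\sum_{s\le t}(N_{s,t}-N_{s+1,t})Z_s. \tag{5}$$
The coefficients are nonnegative, which proves the last claim. □

### A.2. Proofs in Section 4

**Proof of Theorem 1:** Add a period $L+1$ without live arcs, so that $H_{L+1}=S_L$. We first prove that, for every $t\le L+1$,
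$$H_t(\boldsymbol y')\le\frac{H_t(\boldsymbol 0)}{1-\lambda+\lambda H_t(\boldsymbol 0)}\bigl(1-\lambda+\lambda H_t(\boldsymbol y)\bigr)\le1-\lambda+\lambda H_t(\boldsymbol y). \tag{6}$$
The second inequality follows from $H_t(\boldsymbol 0)\le1$. For the first, fix $t$. If $\xi_t=0$ almost surely, both sides vanish. Otherwise $H_s>0$ for all $s\le t$ and all schedules.

*Step 1: The thinning factors decrease over time.* Define
$$\psi(u)=-\ln(1-\lambda+\lambda e^{-u}),\qquad u\ge0.$$
Its derivative is decreasing and lies in $(0,\lambda]$. Put $a_s=-\ln H_s(\boldsymbol y)$. For $s<t$, equation (2) gives
$$1-py'_s=\frac{1-\lambda+\lambda S_s(\boldsymbol y)}{1-\lambda+\lambda H_s(\boldsymbol y)}.$$
Hence
$$z'_s=\psi(a_s+z_s)-\psi(a_s)=w_sz_s,$$
where $w_s$ is the average of $\psi'$ over $[a_s,a_s+z_s]$. If $z_s=0$, take $w_s=\psi'(a_s)$. By (1), $a_{s+1}\ge a_s+z_s$. Therefore $1\ge w_1\ge\cdots\ge w_{t-1}\ge0$.

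*Step 2: Hölder's inequality.* For $k=0,\ldots,t-1$, put
$$X_k=\sum_{s=1}^kN_{s,t}z_s,\qquad b_k=-\ln\mathbb E[\xi_te^{-X_k}].$$
Set $w_0=1$ and $w_t=0$. Then
$$\sum_{s<t}N_{s,t}z'_s=\sum_{k=0}^{t-1}(w_k-w_{k+1})X_k.$$
The coefficients on the right are nonnegative and sum to one. Hölder's inequality yields
$$-\ln H_t(\boldsymbol y')\ge\sum_{k=0}^{t-1}(w_k-w_{k+1})b_k=b_0+\sum_{k=1}^{t-1}w_k(b_k-b_{k-1}). \tag{7}$$

*Step 3: Comparing slopes.* The number $e^{-b_{k-1}}$ is the value of $H_t$ when $\boldsymbol y$ is stopped after period $k-1$. Stopping there leaves $H_k$ unchanged, and $H_t\le H_k$. Hence $b_{k-1}\ge a_k$. Also, $N_{k,t}\ge1$ gives $b_k\ge b_{k-1}+z_k$.

Both endpoints of $[b_{k-1},b_k]$ are therefore at least the corresponding endpoints of $[a_k,a_k+z_k]$. Since $\psi$ is concave,
$$w_k(b_k-b_{k-1})\ge\psi(b_k)-\psi(b_{k-1}).$$
Substitute this into (7) and use $b_{t-1}=a_t$ to obtain
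$$-\ln H_t(\boldsymbol y')\ge b_0+\psi(a_t)-\psi(b_0).$$
Because $b_0=-\ln H_t(\boldsymbol 0)$, this is (6).

*Step 4: Consequences.* Equations (2) and (6) give $y'_tH_t(\boldsymbol y')\le\lambda y_tH_t(\boldsymbol y)$. Summing proves the impression bound.

At $t=L+1$, the weaker bound in (6) gives $A(\boldsymbol y')\ge\lambda A(\boldsymbol y)$. The stronger bound gives
$$\beta_v-S_L(\boldsymbol y')\ge\frac{\lambda\beta_v}{1-\lambda+\lambda\beta_v}\bigl(\beta_v-S_L(\boldsymbol y)\bigr),$$
which is the lift bound.

Apply these bounds to an optimal schedule for budget $c$. The fraction of lift lost is at most $(1-\lambda)/(1-\lambda+\lambda\beta_v)$, and this denominator is at least $\beta_v$. This proves (3) for $\lambda\in(0,1)$. The cases $\lambda=0$ and $\lambda=1$ are immediate. □

**Proof of Theorem 2:** Define $\Lambda(U)=\min\{F(U),G(U)/\beta\}$, omitting the second term if $\beta=0$. This set function is nondecreasing.

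Fix $U$, a piece $w\notin U$, and $c\in[0,C]$. Take an optimal allocation for $U$, multiply each budget by $1-c/C$, and give budget $c$ to $w$. By (3), the pieces in $U$ lose at most $(c/C)\Lambda(U)$ adoptions. Thus
$$G(U\cup\{w\})-G(U)\ge g_w(c)-\frac cC\Lambda(U). \tag{8}$$

By monotonicity, there is an optimal set $O$ of size $K$. Let $(c_o)_{o\in O}$ be its optimal budgets. Label its elements $o_1,\ldots,o_K$ so that an element selected in greedy step $k$ receives label $k$. Assign the remaining labels arbitrarily. Then $o_k\notin U_{k-1}$ for every $k$.

The greedy choice and (8) imply
$$G(U_k)-G(U_{k-1})\ge g_{o_k}(c_{o_k})-\frac{c_{o_k}}C\Lambda(U_K).$$
Summing over $k$ gives
$$F^*-F(U_K)=G^*-G(U_K)\le\Lambda(U_K).$$
The two terms in the definition of $\Lambda$ give the two claims. The lift claim is trivial if $\beta=0$. □

### A.3. Proofs in Section 5

**Proof of Lemma 2:**

*Step 1: Construction.* Fix an integer $r\ge4/\varepsilon$ and put $h=1+1/r$. Choose $X>0$, and then a positive integer $T$, such that
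$$(r+1)e^{-X/r}\le\frac1{3r},\qquad \tau:=\frac XT\le\frac{e^{-X}}{3r(2r+3)}. \tag{9}$$
Set $L=T+1$ and $\sigma=\tau/h$.

Let $M$ be a large multiple of $r$, and set $p=\tau/M$. The graph has the following components:

- One clique of $M$ users, with no initial adopter.
- $r$ components, each a clique of $hM$ users with a pendant path of $T$ edges attached to one member. The far end of each path is an initial adopter.

Thus $m_0=(r+2)M+rT$. In each large clique, every user other than the attachment vertex is at distance exactly $L$ from the initial adopter. These components fully adopt by period $L$ under every schedule. Hence $R(0)=m_0-M$ and $M\le\varepsilon m_0$.

*Step 2: The limit as $M\to\infty$.* Write $Y_t=\tau(y_1+\cdots+y_t)$. We claim that $(A(\boldsymbol y)-A(\boldsymbol 0))/M$ and $I(\boldsymbol y)/M$ converge, respectively, to
$$\bar g(\boldsymbol y)=1-e^{-Y_T},\qquad \bar I(\boldsymbol y)=\sum_{t=1}^Ty_t\Big[(r+1)e^{-hY_{t-1}}+e^{-Y_{t-1}}\Big]+y_Le^{-Y_T}.$$
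The convergence is uniform on $[0,1]^L$, and so is that of the first partial derivatives.

To see this, consider a user who is more than $t$ edges from every initial adopter. The probability that this user is a non-adopter before promotion in period $t$ is
$$\prod_{s<t}(1-\tau y_s/M)^{N_{s,t}},$$
where $N_{s,t}$ is the size of the ball of radius $t-s$ around the user. This size is $M$ in the small clique and lies in $[hM,hM+T]$ in a large clique. The products therefore converge, with their first derivatives, to $e^{-Y_{t-1}}$ and $e^{-hY_{t-1}}$.

The number of path and attachment vertices does not depend on $M$. Their probabilities have bounded derivatives, so they contribute $O(1/M)$ after normalization. The final promotion factor $1-\tau y_L/M$ converges to one, with derivative tending to zero. This proves the claim.

*Step 3: Derivatives at the full schedule.* Let $\boldsymbol y^\circ=(1,\ldots,1,0)$. For $s\le T$,
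$$\partial_s\bar g(\boldsymbol y^\circ)=\tau e^{-X},\qquad \partial_s\bar I(\boldsymbol y^\circ)=(r+1)D_s(h\tau)+D_s(\tau),$$
where
$$D_s(\omega)=e^{-\omega(s-1)}-\omega\sum_{k=s}^{T-1}e^{-\omega k}.$$
Comparison with an integral gives $\omega\sum_{k=s}^{T-1}e^{-\omega k}\ge e^{-\omega s}-e^{-\omega T}$. Hence $D_s(\omega)\le\omega+e^{-\omega T}$. Using $h\le2$ and (9),
$$\partial_s\bar I(\boldsymbol y^\circ)\le(2r+3)\tau+(r+1)e^{-hX}+e^{-X}\le\Big(1+\frac2{3r}\Big)e^{-X}<he^{-X}.$$

It follows that $\partial_s(\bar g-\sigma\bar I)(\boldsymbol y^\circ)>0$ for every $s\le T$. By continuity, there is $\eta\in(0,1)$ such that these derivatives are positive on $[1-\eta,1]^T\times\{0\}$. On the whole cube,
$$\partial_L(\bar g-\sigma\bar I)=-\sigma e^{-Y_T}\le-\sigma e^{-X}.$$

By Step 2 and compactness, the derivatives of $A-\sigma I$ have the same signs on these sets for large $M$. Starting from any schedule in $Q=[1-\eta,1]^T\times[0,1]$, first lower $y_L$ to zero and then raise the other coordinates to one. This shows that
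$$A(\boldsymbol y)-\sigma I(\boldsymbol y)\le A(\boldsymbol y^\circ)-\sigma I(\boldsymbol y^\circ)\qquad(\boldsymbol y\in Q). \tag{10}$$

*Step 4: All other schedules.* If $\boldsymbol y\notin Q$, then $Y_T\le X-\tau\eta$, so $\bar g(\boldsymbol y)\le\bar g(\boldsymbol y^\circ)-\tau\eta e^{-X}$. Put $\delta=M\tau\eta e^{-X}/2$. For large $M$,
$$A(\boldsymbol y)\le A(\boldsymbol y^\circ)-\delta\qquad(\boldsymbol y\notin Q). \tag{11}$$

Define $C_0=I(\boldsymbol y^\circ)$ and $\Delta=A(\boldsymbol y^\circ)-A(\boldsymbol 0)\in(0,M]$. By (10) and (11), every schedule with at most $C_0-x$ impressions has lift at most $\Delta-\min\{\delta,\sigma x\}$. This proves (4). Taking $x=0$ also proves $g(C_0)=\Delta$.

*Step 5: The size of the budget.* Another integral comparison gives
$$\bar I(\boldsymbol y^\circ)\ge\frac{r(1-e^{-hX})+(1-e^{-X})}{\tau}\ge\frac{(r+1)(1-e^{-X})}\tau\ge\frac r\tau,$$
where the last step uses (9). Thus $\sigma\bar I(\boldsymbol y^\circ)\ge r/h>r-1$. For large $M$, we have $\sigma C_0\ge(r-1)M$ and $m_0\le(r+3)M$. Therefore $\sigma C_0/m_0\ge1-4/(r+3)\ge1-\varepsilon$. □

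**Proof of Theorem 3:** We take $\varepsilon<1/10$ and prove the bounds with errors $O(\varepsilon)$, with absolute constants. Rescaling $\varepsilon$ then gives the statement.

*Step 1: Parameters.* Fix the graph $\Gamma$, the horizon, and the constants from Lemma 2. Choose a rational $b>0$ with
$$b\le\varepsilon m_0,\qquad(\ell+1)b\le\min\{\delta,\Delta/2\},$$
and put $\nu=\sigma m_0/b$. Choose $K>\ell+1$ so large that $C_0/K\le m_0$ and
$$Kb\Big[1-\exp\Big(-\frac{\nu C_0}{K(m_0+b)}\Big)\Big]\ge(1-2\varepsilon)m_0. \tag{12}$$
This is possible because, as $K\to\infty$, the left side tends to
$$\frac{\sigma C_0m_0}{m_0+b}\ge\frac{1-\varepsilon}{1+\varepsilon}m_0>(1-2\varepsilon)m_0.$$
Finally, choose a rational $d>0$ with $Kd\le\varepsilon\Delta$.

*Step 2: The instance.* Let $j$ be a large integer for which $bj$ and $dj^2$ are integers. The graph is the disjoint union of three parts:

- $j^2$ copies of $\Gamma$;
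- a part $B$, consisting of $bj$ cliques of size $j$;
- a clique $D$ of size $dj^2$.

The budget is $C=j^2C_0$. The corpus is as follows.

| Kind | Number | Promotion coefficient | Initial adopters |
|---|---|---|---|
| Anchor | $1$ | as in Lemma 2 | those of Lemma 2 in every copy, and all of $B\cup D$ |
| Productive | $K$ | $\nu/j$ | all of $D$ |
| Filler | $K$ | $j^{-3/2}$ | none |

From now on, budgets, lifts, and the values $F$ and $G$ are divided by $j^2$. All $o(1)$ terms refer to $j\to\infty$ and are uniform over budgets in $[0,C_0]$. In these units, the anchor has exactly the lift curve $g$ of Lemma 2.

*Step 3: Productive pieces.* Their lift curve $g_P$ satisfies
$$g_P(x)\le\min\{b,\sigma x\}+o(1). \tag{13}$$
Indeed, the expected number of adoptions directly from impressions is at most $(\nu/j)C=O(j)$. Each leads to at most $m_0$ adopters in the copies of $\Gamma$. These copies therefore contribute $o(1)$ to the normalized lift, and they retain $j^2(m_0-o(1))$ expected non-adopters throughout.

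A schedule with normalized cost at most $x$ must then have $\sum_ty_t\le x/(m_0-o(1))$. A given clique of $B$ acquires an adopter with probability at most $\min\{1,\nu\sum_ty_t\}$. Since $b\nu=\sigma m_0$, inequality (13) follows.

Conversely, for $x\le m_0$, promote only in period 1, at rate $x/(m_0+b)$. This has normalized cost $x$. Every clique of $B$ that acquires an adopter fully adopts in period 2. Hence
$$g_P(x)\ge b\bigl(1-e^{-\nu x/(m_0+b)}\bigr).$$
Giving $C_0/K$ to each productive piece and using (12), we obtain
$$G^*\ge(1-2\varepsilon)m_0. \tag{14}$$

*Step 4: Fillers.* A filler has $O(j^{1/2})$ expected adoptions directly from impressions. Every component outside $D$ has at most $\max\{j,m_0\}$ users. The filler's normalized lift is therefore at most $d+o(1)$.

Promoting only in period 1 at rate $j^{-1/4}$ has normalized cost $o(1)$. It produces an adopter in $D$ with probability at least $1-e^{-dj^{1/4}}$. A filler can thus earn $d-o(1)$ at cost $o(1)$.

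*Step 5: Sets with few productive pieces.* Let $|U|\le K$, and suppose that $U$ has at most $\ell+1$ productive pieces and exactly $n$ fillers.

First suppose that $U$ contains the anchor. If its productive pieces receive total budget $x$, then (13) bounds their total lift by
$$\min\{(\ell+1)b,\sigma x\}+o(1)\le\min\{\delta,\sigma x\}+o(1).$$
By (4), the anchor's lift is at most $\Delta-\min\{\delta,\sigma x\}$. Hence $G(U)\le\Delta+nd+o(1)$.

For the reverse inequality, use the schedules from Step 4 for the fillers and give the remaining budget to the anchor. By (3), the anchor loses only $o(1)$. Thus
$$G(U)=\Delta+nd+o(1)\qquad\text{if $U$ contains the anchor.} \tag{15}$$
If $U$ omits the anchor, then
$$G(U)\le(\ell+1)b+Kd+o(1)\le0.6\Delta+o(1). \tag{16}$$

*Step 6: The algorithm's choices.* The corpus size does not depend on $j$, so (15) and (16) hold uniformly over these sets. Take $j$ sufficiently large.

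From any starting set of at most $\ell$ pieces, the greedy algorithm first adds the anchor if it is absent. Afterwards, a filler has marginal value $d+o(1)$, while a productive piece has marginal value $o(1)$. A filler is always available. The algorithm therefore adds only fillers and finishes with at most $\ell$ productive pieces.

From the empty set, it returns the anchor and $K-1$ fillers. All sets of this form have the same value. By (15) and (16), every other feasible set with at most $\ell$ productive pieces has smaller value. This proves (iii).

*Step 7: The ratios.* Every greedy completion $U$ above satisfies $G(U)\le(1+2\varepsilon)\Delta$ for large $j$. Also,
$$F(\emptyset)=m_0-M+b+(K+1)d.$$
Using $\Delta\le M\le\varepsilon m_0$ and (14), we get
$$F(U)\le(1+5\varepsilon)m_0,\qquad F^*\ge(2-3\varepsilon)m_0.$$

The minimum defining $\beta$ is attained by the anchor. Hence
$$\frac{M}{(1+2\varepsilon)m_0}\le\beta=\frac M{m_0+b+d}\le\varepsilon.$$
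It follows that
$$\frac{F(U)}{F^*}\le\frac{1+5\varepsilon}{2-3\varepsilon},\qquad \frac{G(U)}{G^*}\le\frac{(1+2\varepsilon)^2}{1-2\varepsilon}\,\beta.$$
This proves (i) and (ii). □

### A.4. Proofs in Section 6 and of Remark 1

We first express impressions as an integral. Put $\bar z=-\ln(1-p)$, and fix a schedule with total hazard $Z=Z_L$. Let $\boldsymbol y^{[u]}$ be the truncated schedule with cumulative hazards $\min\{Z_t,u\}$. For $0<u\le Z$, define
$$t(u)=\min\{t:Z_t\ge u\},\qquad \pi(u)=S_{t(u)}(\boldsymbol y^{[u]}).$$
On $(Z_{t-1},Z_t]$, we have $\pi(u)=H_t(\boldsymbol y)e^{-(u-Z_{t-1})}$. Thus $\pi$ is nonincreasing by (1), and its integral over that interval is $py_tH_t(\boldsymbol y)$. Consequently,
$$\frac{pI(\boldsymbol y)}m=\int_0^Z\pi(u)\,du,\qquad S_L(\boldsymbol y^{[u]})\le\pi(u)\le e^{-u}. \tag{17}$$

**Proof of Theorem 4:** Let $\phi(u)$ be the final non-adopter share under cumulative hazards $\min\{u,t\bar z\}$. Then $f(c)=m(1-\phi(pc/m))$. Since $py_t\le z_t$, the defining schedule costs at most $c$. In particular, $f(c)\le R(c)$.

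By (1) and (5),
$$\phi(u)=\mathbb E\Big[\xi_L\exp\Big(-\sum_{s=1}^L(N_{s,L}-N_{s+1,L})\min\{u,s\bar z\}\Big)\Big].$$
If $\xi_L=0$ almost surely, then $f=R=m$ and the inequalities hold. Otherwise, $\phi$ is a positive combination of log-convex functions and is therefore log-convex. Hence $f$ is concave. Moreover, $\phi$ is strictly decreasing on $[0,L\bar z]$.

Take an optimal schedule $\boldsymbol y$ for budget $c$, with total hazard $Z$. If $Z=0$, then $f(c)\ge f(0)=R(c)$. Otherwise put $u_0=pI(\boldsymbol y)/m$. By (17), $0<u_0<Z$. Lemma 1 and (17) also give
$$u_0\ge\int_0^Z\phi(u)\,du,\qquad\phi(Z)\le1-R(c)/m.$$

A supporting line of $\ln\phi$ at $u_0$ provides $k>0$ and $\alpha>0$ such that $\phi(u)\ge\alpha e^{-ku}$, with equality at $u_0$. Therefore
$$ku_0\ge\alpha(1-e^{-kZ})\ge\alpha-\phi(Z).$$
Using $\alpha\le e^{\alpha-1}$, we conclude that
$$\phi(pc/m)\le\phi(u_0)=\alpha e^{-ku_0}\le e^{\phi(Z)-1}\le e^{-R(c)/m}.$$
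This is the required lower bound. The factor $1-1/e$ follows from $R(c)\le m$.

For tightness, take a complete graph with all arcs live, no initial adopters, and $p=1/2$. Promote at rate $2\tau/m$ in periods $1,\ldots,L-1$. The cost is at most $2\tau/(1-e^{-\tau})\le2(1+\tau)$, and the adoption share is at least $1-e^{-\tau(L-1)}$.

When $m>2(1+\tau)$, a front-loaded schedule with budget $2(1+\tau)$ promotes only in period 1. Its adoption share is at most $1-(1-(1+\tau)/m)^m$. Letting $m\to\infty$, then $L\to\infty$, and then $\tau\to0$ proves tightness. □

**Proof of Theorem 5:** Put $J=\lceil K/\varepsilon\rceil$ and consider the budget grid $\{0,C/J,\ldots,C\}$. Multiply the budgets of an optimal plan by $1-\varepsilon$ and round them up to the grid. Their sum is at most $(1-\varepsilon)C+KC/J\le C$. By (3), the rounded plan has value at least $(1-\varepsilon)F^*$.

Suppose that, for every piece and grid budget $c$, we have a feasible schedule with at least $\gamma R_v(c)$ adoptions, where $\gamma\le1$. Dynamic programming over pieces, the number selected, and the grid units used finds the best combination in $O(|\mathcal V|KJ^2)$ operations. Its value is at least $(1-\varepsilon)\gamma F^*$.

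*Part (i).* Use the schedules of Theorem 4. Since $(1-e^{-x})/x$ is decreasing, we can take $\gamma=(1-e^{-\rho})/\rho$. The choice $\rho=1$ is always valid.

*Part (ii).* Fix a piece and a grid budget $c>0$. Put $\zeta=\varepsilon pc/m$ and $n=\lceil\varepsilon^{-2}\rceil$. For each integer sequence $0\le n_1\le\cdots\le n_L\le n$, define a schedule $\tilde{\boldsymbol y}$ by
$$\tilde Z_0=0,\qquad\tilde Z_t=\min\{\tilde Z_{t-1}+\bar z,\ \zeta n_t\}.$$
There are at most $(L+1)^n$ such schedules. We show that one of them has cost at most $(1+\varepsilon)c$ and at least $(1-\varepsilon)R(c)$ adoptions.

Start with an optimal schedule, and truncate it at
$$u^*=\sup\bigl(\{0\}\cup\{u\in(0,Z]:\pi(u)\ge\varepsilon\}\bigr).$$
If $u^*<Z$, then (17) and continuity give $S_L(\boldsymbol y^{[u^*]})\le\varepsilon$. In either case, truncation retains at least $(1-\varepsilon)R(c)$ adoptions and does not increase cost. Also, $\varepsilon u^*\le pc/m$, so $u^*\le n\zeta$.

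Rename the truncated schedule $\boldsymbol y$, and choose $n_t=\lceil Z_t/\zeta\rceil$. Induction gives
$$Z_t\le\tilde Z_t\le Z_t+\zeta.$$
By Lemma 1, $A(\tilde{\boldsymbol y})\ge A(\boldsymbol y)$.

To compare costs, define $\tilde t$ and $\tilde\pi$ from $\tilde{\boldsymbol y}$, and take $0<u\le\tilde Z_L-\zeta$. The upper bound on $\tilde Z_t$ gives $\tilde t(u+\zeta)\ge t(u)$. The lower bound shows that every cumulative hazard of $\tilde{\boldsymbol y}^{[u+\zeta]}$ is at least that of $\boldsymbol y^{[u]}$. Lemma 1 therefore gives $\tilde\pi(u+\zeta)\le\pi(u)$. By (17),
$$I(\tilde{\boldsymbol y})\le I(\boldsymbol y)+m\zeta/p\le(1+\varepsilon)c.$$

Now choose the best enumerated schedule with cost at most $(1+\varepsilon)c$, and apply Theorem 1 with $\lambda=1/(1+\varepsilon)$. The result is feasible and gives $\gamma=(1-\varepsilon)/(1+\varepsilon)$. The overall factor is at least $1-3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. □

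**Proof of Remark 1:** Fix $Y\in[0,L]$. The map $y\mapsto-\ln(1-py)$ is increasing and convex, and it vanishes at zero. Among schedules with $\sum_ty_t\le Y$, the front-loaded one with sum $Y$ therefore maximizes every $Z_t$. It is optimal by Lemma 1.

Along these schedules, each product $\prod_s(1-py_s)^{N_{s,L}}$ is convex in $Y$ between consecutive integers. At an integer $1\le t<L$, its left and right derivatives are, up to a common positive factor, $-N_{t,L}/(1-p)$ and $-N_{t+1,L}$. The first is at most the second. Each product is therefore convex and nonincreasing on $[0,L]$, and it remains convex when extended by a constant beyond $L$. Multiplying by $\xi_L$ and taking expectations shows that optimal adoptions are concave in the budget. □
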